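# A-posteriori error estimates for optimal control problems with state and control constraints without a Slater point

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a linear-quadratic elliptic control problem with pointwise bounds on the control and the state. The computable error bound of Rösch and Wachsmuth for this problem requires a Slater point. We derive a computable bound that is valid for every feasible problem. For a penalized discretization on quasi-uniform meshes, it tends to zero if a relaxed Slater condition holds, or if the only feasible control is bang-bang. This covers every feasible problem with constant bounds. For continuous state bounds that vanish nowhere on the boundary, we also determine the smallest limit attainable by error bounds that are stable under uniform perturbations of the state bounds. Our estimator attains this limit.

**Mathematics Subject Classification** Primary 65N15; Secondary 49M25 · 49K40 · 65N30

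## 1 Introduction

This article is concerned with minimizing

$$J(y,u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\tag{1.1}$$

under the constraints

$$-\Delta y+y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\tag{1.2}$$

$$u_a\le u\le u_b\ \text{ a.e. in }\Omega,\qquad y_a\le y\le y_b\ \text{ in }\bar\Omega.\tag{1.3}$$

We write $U_{ad}$ for the set of $u\in L^2(\Omega)$ that satisfy the control bounds. The following is assumed throughout.

**Assumption 1** The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polytope with boundary $\Gamma$. The numbers $u_a<u_b$ and $\alpha>0$ are constants, $y_a,y_b\in C(\bar\Omega)$, and $y_d\in L^2(\Omega)$. Some pair $(y,u)$ satisfies (1.2)–(1.3).

By strict convexity there is a unique solution $(\bar y,\bar u)$.

Goal-oriented and residual estimators for state constraints were developed in [2,8,9]. They contain quantities of the continuous solution. Rösch and Wachsmuth [14, Theorems 3.14 and 3.18] gave the first reliable bound in computable quantities. Rösch, Siebert and Steinig [13] gave one that also accounts for regularization. Two-sided bounds in the absence of state constraints can be found in [6].

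The bound of [14] rests on a Slater point, that is, an admissible control whose state keeps a distance $\tau>0$ from both state bounds. The point enters the weights, and the constant blows up as $\tau\to0$. Solvability of the discrete problem is a further hypothesis. The Slater condition already fails for the sign constraint $y\ge0$, and whenever $y_a=y_b$ at some point. We are not aware of a reliable and convergent estimator for (1.1)–(1.3) that dispenses with it.

Our results are the following.

1. Theorem 3.5 gives a bound $\eta$ for the control and state errors under Assumption 1 alone, for arbitrary approximations with admissible control. If a Slater point is known, the estimate of [14] is recovered, up to constants and the weight of a quadratic term (Remark 3.6).
2. For a penalized discretization on quasi-uniform meshes, $\eta\to0$ in two situations (Theorem 4.3). In the first, strict feasibility holds outside a region where the state bounds are $H^2$-regular and compatible with the control bounds. In the second, the problem is *rigid*: it has exactly one feasible control, and this control takes only the values $u_a,u_b$.
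3. Let $y_a<0<y_b$ on $\Gamma$. An error bound that is stable under uniform perturbations of $y_a,y_b$ can tend to zero if and only if the problem has a Slater point or is rigid. In all cases, the stable version of $\eta$ converges on quasi-uniform meshes to the smallest possible limit (Theorem 5.3).

From [14] we take the comparison of cost values, the convex combination with a strictly feasible control, and the suggestion to compute that control. We combine these with the bounded penalization of obstacle problems due to Lewy and Stampacchia [11], and with the secant majorant used in global optimization [5]. The latter quantifies the fact that weak convergence to an extreme point is strong [15].

The link between the Slater condition and stability is well known in semi-infinite programming, see [3]. Item 3 needs more, because only feasible perturbations count and the size of the instability is identified exactly. Its proof uses a Runge-type theorem with sign-constrained sources, obtained by adapting the duality argument of Lax [10].

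Section 2 fixes the notation and the discrete problems. The estimator is derived in Sect. 3, and its convergence is proved in Sect. 4. Section 5 shows that it is sharp.

## 2 Feasible set and discretization

### 2.1 The continuous problem

We denote the norm and inner product of $L^2(\Omega)$ by $\|\cdot\|$ and $(\cdot,\cdot)$, and the norm of $L^r(\Omega)$ by $\|\cdot\|_r$. Put

$$A=-\Delta+I,\quad a(y,v)=(\nabla y,\nabla v)+(y,v),\quad M=u_b-u_a,\quad M_0=\max(|u_a|,|u_b|).$$

The solution operator $S$ of (1.2) is bounded from $L^2(\Omega)$ to $H^2(\Omega)$ [7], hence compact into $C(\bar\Omega)$. Let $C_S$ be its norm as a map into $C(\bar\Omega)$. For a measure $\mu$ on $\bar\Omega$, define $S^*\mu\in L^2(\Omega)$ by $(S^*\mu,u)=\langle\mu,Su\rangle$. The set of feasible controls is

$$K=\{u\in U_{ad}:\ y_a\le Su\le y_b\}.$$

Since $K\neq\emptyset$, we have $y_a\le y_b$ in $\bar\Omega$ and $y_a\le0\le y_b$ on $\Gamma$.

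Fix open sets $G_a,G_b\subset\Omega$ such that

$$y_i\in H^2_{loc}(G_i)\ \ (i=a,b),\qquad Ay_a\le u_b\ \text{ in }G_a,\qquad Ay_b\ge u_a\ \text{ in }G_b.\tag{2.1}$$

This is no restriction, since the empty set always qualifies. Let $\Sigma_i$ be the closure of $\Omega\setminus G_i$.

**Definition 2.1** The *relaxed Slater condition* holds if some $u\in K$ satisfies $Su>y_a$ on $\Sigma_a$ and $Su<y_b$ on $\Sigma_b$.

For $G_a=G_b=\emptyset$ this is the usual Slater condition. For $G_a=G_b=\Omega$ it always holds.

For $y\in C(\bar\Omega)$ define

$$e(y)=\max\{\|(y_a-y)^+\|_\infty,\|(y-y_b)^+\|_\infty\},$$

$$\theta(y)=e(y)+\max\Big\{\max_{\Sigma_a}(y_a-y),\ \max_{\Sigma_b}(y-y_b)\Big\},$$

where $\max\emptyset=-\infty$. Unless it is identically $-\infty$, the functional $\theta$ is convex and 2-Lipschitz in the maximum norm. Moreover $\theta\le2e$. A control as in Definition 2.1 satisfies $\theta(Su)<0$.

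Finally, for $v\in L^2(\Omega)$ set

$$\Phi_v(u)=\|u-v\|^2+(u-u_a,u_b-u),\qquad \Lambda(v)^2=\max_{u\in K}\Phi_v(u).\tag{2.2}$$

The quadratic terms cancel, so $\Phi_v$ is *affine* in $u$. On $U_{ad}$ it majorizes $\|u-v\|^2$, with equality exactly for bang-bang controls. Therefore $\Lambda(\bar u)=0$ if and only if the problem is rigid.

### 2.2 Discretization

We use conforming, shape-regular simplicial meshes $\mathcal T_h$ with cell diameters $h_T\le h$. Let $V_h\subset H_0^1(\Omega)$ be the Lagrange space of degree $l\ge1$. Let $S_h$ and $S_h^*$ be the Galerkin counterparts of $S$ and $S^*$.

As in [14], the control space $U_h$ consists of piecewise constants, of continuous piecewise linears, or of all of $L^2(\Omega)$. Correspondingly, $\Pi_h$ is the $L^2$-projection, the quasi-interpolant $v\mapsto\sum_j\frac{(v,\phi_j)}{(1,\phi_j)}\phi_j$ with the hat functions $\phi_j$ of all vertices (cf. [4]), or the identity. In each case $\Pi_h$ is self-adjoint, maps $U_{ad}$ into $U_{ad,h}:=U_{ad}\cap U_h$, and satisfies

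$$0\le\Pi_h\le I,\qquad\|v-\Pi_hv\|\le ch\|v\|_{H^1(\Omega)}.\tag{2.3}$$

The usual discrete problem may be infeasible on every mesh. We therefore take $\gamma>0$ and

$$Z_h=\{(u,t)\in U_{ad,h}\times[0,\infty):\ y_a-t\le S_hu\le y_b+t\text{ at all vertices}\},$$

and solve

$$\min_{(u,t)\in Z_h}J(S_hu,u)+\gamma t.\tag{2.4}$$

Denote the solution by $(u_h,t_h)$ and put $y_h=S_hu_h$. If $t_h=0$, then $(y_h,u_h)$ is the discrete solution of [14].

The finitely many state constraints hold strictly for large $t$. Hence there are nonnegative multipliers $\mu_a,\mu_b$, supported in the vertices. With $N=\mu_a(\bar\Omega)+\mu_b(\bar\Omega)$ and $p_h=S_h^*(y_h-y_d+\mu_b-\mu_a)$, they satisfy

$$N\le\gamma,\qquad(\gamma-N)t_h=0,\qquad\langle\mu_a,y_h-y_a\rangle+\langle\mu_b,y_b-y_h\rangle=-Nt_h,\tag{2.5}$$

$$(\alpha u_h+p_h,v-u_h)\ge0\qquad\forall v\in U_{ad,h}.\tag{2.6}$$

Two linear programs provide further input for the estimator. The first is

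$$\min_{u\in U_{ad,h}}\theta_h(S_hu).\tag{2.7}$$

Here $\theta_h$ is $\theta$ with $\bar\Omega$ replaced by the set of vertices, and $\Sigma_i$ by the vertices of the cells that meet $\Sigma_i$. Let $\hat u$ be a solution and $\hat y_h=S_h\hat u$. If $\Sigma_a=\Sigma_b=\emptyset$, we omit (2.7) and take $\hat u=u_h$.

The second is

$$\max_{(u,t)\in Z_h}\Phi_{u_h}(u)-\gamma t.\tag{2.8}$$

It has nonnegative vertex multipliers $\nu_a,\nu_b$ of total mass at most $\gamma$. With $q_h=S_h^*(\nu_b-\nu_a)$, Lagrange duality shows that its value equals

$$\max_{u\in U_{ad,h}}\big[\Phi_{u_h}(u)-(q_h,u)\big]+\langle\nu_b,y_b\rangle-\langle\nu_a,y_a\rangle.\tag{2.9}$$

## 3 A-posteriori error estimates

In Sects. 3.1–3.4 no discrete problem has to be solved exactly. We admit arbitrary $u_h,\hat u\in U_{ad}$, $y_h,\hat y_h\in C(\bar\Omega)$, $p_h,q_h\in L^2(\Omega)$, and nonnegative measures $\mu_a,\mu_b,\nu_a,\nu_b$. Put $\mu=\mu_b-\mu_a$ and $N=\mu_a(\bar\Omega)+\mu_b(\bar\Omega)$. Let $\delta,\hat\delta,\delta_p,\delta_q$ be numbers with

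$$\begin{aligned}\|Su_h-y_h\|_\infty&\le\delta,&\|S^*(y_h-y_d+\mu)-p_h\|&\le\delta_p,\\ \|S\hat u-\hat y_h\|_\infty&\le\hat\delta,&\|S^*(\nu_b-\nu_a)-q_h\|&\le\delta_q.\end{aligned}\tag{3.1}$$

These are errors in linear equations with known right-hand sides. They are estimated in Sect. 3.5.

### 3.1 Construction of a feasible control

Violations of the state constraints inside $G_a$ and $G_b$ can be removed by solving an obstacle problem. This problem is used only in the proofs.

**Lemma 3.1** *Let $u\in U_{ad}$ satisfy $\theta(Su)\le0$. Then there is $\tilde u\in K$ with $\|S\tilde u-Su\|_\infty\le e(Su)$ such that, at almost every point $x$,*

- *$\tilde u>u$ implies $x\in G_a$, $S\tilde u=y_a$ and $\tilde u\le Ay_a$;*
- *$\tilde u<u$ implies $x\in G_b$, $S\tilde u=y_b$ and $\tilde u\ge Ay_b$.*

*Proof* Put $r_a=\chi_{G_a}(Ay_a-u)^+$ and $r_b=\chi_{G_b}(u-Ay_b)^+$. By (2.1), $r_a\le u_b-u$ and $r_b\le u-u_a$. Let $z\in H_0^1(\Omega)$ minimize

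$$\tfrac12a(z,z)-(u,z)+\int_\Omega r_a(y_a-z)^++r_b(z-y_b)^+\,dx.$$

Then $z=S\tilde u$ with $\tilde u=u+\lambda_a-\lambda_b$ and $0\le\lambda_i\le r_i$. Here $\lambda_a=r_a$ on $\{z<y_a\}$ and $\lambda_a=0$ on $\{z>y_a\}$. Likewise $\lambda_b=r_b$ on $\{z>y_b\}$ and $\lambda_b=0$ on $\{z<y_b\}$. In particular $\tilde u\in U_{ad}$.

Let $w=z-Su$ and $e_0=e(Su)$. On $\{w>e_0\}$ we have $z>y_a$, so $Aw\le0$ there. Testing with $(w-e_0)^+$ gives $w\le e_0$. Symmetrically, $w\ge-e_0$.

The hypothesis $\theta(Su)\le0$ implies $Su\ge y_a+e_0$ on $\Sigma_a$. Thus $z\ge y_a$ on $\Sigma_a\cup\Gamma$, and $O=\{z<y_a\}$ is an open subset of $G_a$. On $O$ we have $\lambda_a=r_a$ and $\lambda_b=0$, hence $Az\ge Ay_a$. For $t>0$, the function $(y_a-z-t)^+$ is in $H^1$ and has compact support in $O$. Testing $A(y_a-z)\le0$ with it shows that it vanishes. So $z\ge y_a$, and in the same way $z\le y_b$. The two implications follow from the properties of $\lambda_a$ and $\lambda_b$. □

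Set $\tau_h=-\theta(\hat y_h)$ and $\varepsilon=e(y_h)+\delta$. If $\tau_h\in(0,\infty]$, define

$$\sigma=\frac{4\varepsilon}{\tau_h},\qquad\xi=\frac{4(\varepsilon+\hat\delta)}{\tau_h},\qquad s=4\varepsilon+2\sigma\|\hat y_h-y_h\|_\infty.$$

Let $\omega(d)=1$ for $d\le s$ and $\omega(d)=s/d$ for $d>s$, and put

$$\rho=\max\big\{\sigma|\hat u-u_h|,\ \chi_{G_a}\,\omega(y_h-y_a)\,(Ay_a-u_h)^+,\ \chi_{G_b}\,\omega(y_b-y_h)\,(u_h-Ay_b)^+\big\}.$$

**Lemma 3.2** *If $\tau_h>0$ and $\xi<1$, there is $\tilde u\in K$ with $\|S\tilde u-y_h\|_\infty\le s$ and $|\tilde u-u_h|\le\rho$ a.e.*

*Proof* Let $u_\sigma=u_h+\sigma(\hat u-u_h)\in U_{ad}$. If $\tau_h=\infty$, then $\sigma=0$ and $\theta\equiv-\infty$. Otherwise $\hat\delta<\tau_h/4$, so $\theta(S\hat u)\le-\tau_h/2$. Since $\theta(Su_h)\le2\varepsilon$, convexity gives

$$\theta(Su_\sigma)\le2\varepsilon-\sigma\tau_h/2=0.$$

In both cases Lemma 3.1 applies to $u_\sigma$ and yields $\tilde u\in K$. As $\sigma\hat\delta\le\varepsilon$, we have

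$$\|Su_\sigma-y_h\|_\infty\le d_0:=\delta+\varepsilon+\sigma\|\hat y_h-y_h\|_\infty.$$

Consequently $\|S\tilde u-y_h\|_\infty\le e(Su_\sigma)+d_0\le e(y_h)+2d_0\le s$.

Where $\tilde u>u_\sigma$, we have $x\in G_a$ and $S\tilde u=y_a$. Hence $\omega(y_h-y_a)=1$ and

$$-\sigma|\hat u-u_h|\le\tilde u-u_h\le(Ay_a-u_h)^+.$$

The case $\tilde u<u_\sigma$ is symmetric, and the case $\tilde u=u_\sigma$ is clear. □

### 3.2 Comparison of cost functional values

Let $g=\alpha u_h+p_h$. We measure the defects in the variational inequality and in complementarity by

$$\eta_{vi}^2=\int_\Omega\max_{v\in[u_a,u_b]}\Big[g(u_h-v)-\frac\alpha4(v-u_h)^2\Big]dx,$$

$$\eta_c=\big(\langle\mu_a,y_h-y_a\rangle+\langle\mu_b,y_b-y_h\rangle\big)^+.$$

The maximum is attained at the projection of $u_h-2g/\alpha$ onto $[u_a,u_b]$. The number $\eta_{vi}^2$ is the best constant in the inequality of [14, Lemma 3.7]. For $\tau_h>0$ put

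$$B_1=(s+\delta)\|y_h-y_d\|_1+N\delta+\tfrac12|\Omega|s^2+\alpha M_0\|\rho\|_1,$$

$$B_2=Ns+\tfrac12|\Omega|s^2+\tfrac\alpha2\|\rho\|^2+\delta_p\|\rho\|+(|g|,\rho),$$

$$\eta_1^2=\frac8\alpha\Big(\eta_{vi}^2+\frac2\alpha\delta_p^2+\eta_c+\min(B_1,B_2)\Big)+M^2|\Omega|\xi^2.\tag{3.2}$$

For $\tau_h\le0$ put $\eta_1=\infty$.

**Lemma 3.3** *We have $\|\bar u-u_h\|\le\eta_1$.*

*Proof* Let $r=\|\bar u-u_h\|$. Since $r^2\le M^2|\Omega|$, we may assume $\tau_h>0$ and $\xi<1$. Put $p=S^*(y_h-y_d+\mu)$ and

$$L(u)=J(Su,u)-J(y_h,u_h)-\langle y_h-y_d+\mu,Su_h-y_h\rangle.\tag{3.3}$$

Expanding $J$ at $(y_h,u_h)$ gives

$$L(u)=\tfrac12\|Su-y_h\|^2+\tfrac\alpha2\|u-u_h\|^2+(g+p-p_h,u-u_h)-\langle\mu,Su-y_h\rangle.\tag{3.4}$$

For $u=\bar u$ we have

$$(g,\bar u-u_h)\ge-\eta_{vi}^2-\tfrac\alpha4r^2,\qquad(p-p_h,\bar u-u_h)\ge-\tfrac\alpha8r^2-\tfrac2\alpha\delta_p^2,$$

and, by feasibility, $\langle\mu,\bar y-y_h\rangle\le\eta_c$. Therefore

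$$\tfrac\alpha8r^2\le\eta_{vi}^2+\tfrac2\alpha\delta_p^2+\eta_c+L(\bar u).$$

Optimality gives $L(\bar u)\le L(\tilde u)$ for the control $\tilde u$ of Lemma 3.2. Formula (3.3), together with $|\tilde u^2-u_h^2|\le2M_0|\tilde u-u_h|$, gives $L(\tilde u)\le B_1$. Formula (3.4) gives $L(\tilde u)\le B_2$. □

### 3.3 Estimate of the size of the feasible set

The second bound uses only the feasibility of $\bar u$. Define

$$X=\int_\Omega\max_{v\in\{u_a,u_b\}}\big[(v-u_h)^2-q_hv\big]dx+\langle\nu_b,y_b\rangle-\langle\nu_a,y_a\rangle,$$

$$\eta_2^2=X^++M_0|\Omega|^{1/2}\delta_q.\tag{3.5}$$

**Lemma 3.4** *We have $\|\bar u-u_h\|\le\Lambda(u_h)\le\eta_2$.*

*Proof* The integrand of $\Phi_{u_h}(u)-(q_h,u)$ is affine in $u$, so its maximum over $[u_a,u_b]$ is attained at an endpoint. Thus

$$X=\max_{u\in U_{ad}}\big[\Phi_{u_h}(u)-(q_h,u)\big]+\langle\nu_b,y_b\rangle-\langle\nu_a,y_a\rangle.\tag{3.6}$$

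For $u\in K$,

$$(q_h,u)\le\langle\nu_b-\nu_a,Su\rangle+\delta_q\|u\|\le\langle\nu_b,y_b\rangle-\langle\nu_a,y_a\rangle+M_0|\Omega|^{1/2}\delta_q.$$

Hence $\Phi_{u_h}(u)\le\eta_2^2$ on $K$. The first inequality follows from (2.2). □

### 3.4 Upper bound for the control and state errors

**Theorem 3.5** *Let Assumption 1 and (3.1) hold, and let $\eta=\min(\eta_1,\eta_2)$ be given by (3.2) and (3.5). Then*

$$\|\bar u-u_h\|\le\eta,\qquad\|\bar y-y_h\|_\infty\le C_S\eta+\delta.$$

*Proof* Combine Lemmas 3.3 and 3.4 with $\bar y-y_h=S(\bar u-u_h)+(Su_h-y_h)$. □

**Remark 3.6** Consider the setting of [14]. Take $G_a=G_b=\emptyset$, a known Slater point $\hat u$ with margin $\tau$, and $\hat y_h=\hat y:=S\hat u$. Then $\hat\delta=0$ and $\tau_h\ge\tau$. Suppose that discrete complementarity holds and that $4\varepsilon\le\tau$. Put

$$W=(g,\hat u-u_h)+\langle\mu_a-\mu_b,\hat y-y_h\rangle.$$

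Complementarity gives $\eta_c=0$ and $\tau_hN\le\langle\mu_a-\mu_b,\hat y-y_h\rangle$. Inserting $v=u_\sigma$ into the integrand of $\eta_{vi}^2$ bounds the negative part of $\sigma g(\hat u-u_h)$. We obtain

$$(|g|,\rho)+\sigma\tau_hN\le\sigma W+2\eta_{vi}^2+\tfrac\alpha2\|\rho\|^2.$$

Since $s=\sigma(\tau_h+2\|\hat y-y_h\|_\infty)$, the use of $B_2$ yields

$$\eta^2\le C\big(W^+\varepsilon+\varepsilon^2+\eta_{vi}^2+\delta_p^2\big),$$

where $C$ depends on $\alpha$, $\tau$, $M$, $\Omega$ and $\|\hat y-y_h\|_\infty$. For the smallest $\delta,\delta_p$ allowed by (3.1), these terms are bounded by their counterparts in [14, (3.15)], except that $\varepsilon^2$ carries a weight there.

The next result needs neither of the linear programs. It applies, for example, to $0\le y\le1$ with $u_a\le0<u_b$, where no Slater point exists.

**Corollary 3.7** *Suppose that (2.1) holds with $G_a=G_b=\Omega$, that $y_a,y_b\in H^1(\Omega)$, and that $y_a<y_b$ on $\bar\Omega$. If $\varepsilon\le1$, then*

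$$\|\bar u-u_h\|^2\le C\big(\eta_{vi}^2+\delta_p^2+\eta_c+N\delta+\varepsilon^{1/2}\big),$$

*where $C$ depends only on the data of the problem.*

*Proof* Here $\sigma=0$, and $\tilde u$ is obtained by applying Lemma 3.1 to $u_h$. Let $\lambda=\tilde u-u_h$. In the proof of $L(\tilde u)\le B_1$, the term $\|\rho\|_1$ serves only to bound $\|\lambda\|_1$. So it suffices to show $\|\lambda\|_1\le C\varepsilon^{1/2}$, and we may assume $\varepsilon>0$.

The function $\psi=(y_a+y_b-2S\tilde u)/(y_b-y_a)$ is bounded in $H^1\cap L^\infty$ and satisfies $\lambda\psi=|\lambda|$. For $0<t\le1$ let $\varphi=\psi\min(1,\operatorname{dist}(\cdot,\Gamma)/t)$. Then $\varphi\in H_0^1(\Omega)$ and $\|\varphi\|_{H^1}^2\le C/t$. Also $\|S\lambda\|_{H^1}^2=(\lambda,S\lambda)\le\varepsilon\|\lambda\|_1$. Hence

$$\|\lambda\|_1\le Ct+a(S\lambda,\varphi)\le Ct+C(\varepsilon\|\lambda\|_1/t)^{1/2}.$$

Take $t=\varepsilon^{1/2}$ and apply Young's inequality. □

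### 3.5 Localized estimates

Let $u\in U_{ad}$ and $f\in L^2(\Omega)$, and let $\pi$ be a measure supported in the vertices. With $v_h=S_hu$, $w_h=S_h^*(f+\pi)$ and $h_{\min}=\min_Th_T$, define

$$E_\infty(u)=(1+|\log h_{\min}|)^2\max_T\Big(h_T^2\|u-Av_h\|_{L^\infty(T)}+h_T\|[\partial_nv_h]\|_{L^\infty(\partial T\setminus\Gamma)}\Big),$$

$$E_2(f,\pi)^2=\sum_T\Big(h_T^4\|f-Aw_h\|_{L^2(T)}^2+h_T^3\|[\partial_nw_h]\|_{L^2(\partial T\setminus\Gamma)}^2\Big).$$

Brackets denote jumps across faces. There is $c_0\ge1$, depending only on $\Omega$, $l$ and the shape regularity, such that

$$\|Su-v_h\|_\infty\le c_0E_\infty(u),\qquad\|S^*(f+\pi)-w_h\|\le c_0E_2(f,\pi).\tag{3.7}$$

See [12] and [1], or [14, Lemmas 3.16 and 3.17] for the present setting. The value of $c_0$ need not be known in order to evaluate the estimator.

**Theorem 3.8** *Take the discrete quantities of Sect. 2.2. Let $\eta_{loc}$ be the number $\eta$ evaluated with*

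$$(\delta,\hat\delta,\delta_p,\delta_q)=\big(E_\infty(u_h),\ E_\infty(\hat u),\ E_2(y_h-y_d,\mu),\ E_2(0,\nu_b-\nu_a)\big).$$

*Then, under Assumption 1,*

$$\|\bar u-u_h\|\le c_0\eta_{loc},\qquad\|\bar y-y_h\|_\infty\le c_0\big(C_S\eta_{loc}+E_\infty(u_h)\big).$$

*Proof* After multiplication by $c_0$, the four numbers satisfy (3.1). This multiplication leaves $\tau_h$ unchanged and enlarges each of $\varepsilon,\sigma,\xi,s,\omega,\rho$ by at most the factor $c_0$. All terms in (3.2) and (3.5) are nonnegative and at most quadratic in these quantities and the four numbers. So $\eta$ grows by at most the factor $c_0$, and Theorem 3.5 applies. □

## 4 Convergence of the error bound

Put $\kappa_h=h^{1/2}(1+|\log h|)^2$.

**Assumption 2** The meshes are quasi-uniform and $h\to0$. The discrete quantities are those of Sect. 2.2, with $\gamma=\gamma_h\to\infty$ and $\gamma_h\kappa_h\to0$. The numbers in (3.1) are the upper bounds (3.7).

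An admissible choice is $\gamma_h=h^{-1/4}$.

**Lemma 4.1** *Under Assumption 2, for $h\le1$ and $u,f,\pi$ as in Sect. 3.5,*

$$\|(S-S_h)u\|_\infty+\|(S-S_h\Pi_h)u\|_\infty\le ch^{1/2},\qquad E_\infty(u)\le c\kappa_h,$$

$$\|(I-\Pi_h)S_h^*(f+\pi)\|+E_2(f,\pi)\le ch^{1/2}\big(\|f\|+|\pi|(\bar\Omega)\big).$$

*Proof* The embedding $H^1\subset L^6$ and an inverse estimate give

$$\|v\|_\infty\le ch^{-1/2}\|v\|_{H^1}\qquad\forall v\in V_h.\tag{4.1}$$

Let $I_h$ be the Lagrange interpolation. The functions $I_hSu-S_hu$ and $S_h(I-\Pi_h)u$ are $O(h)$ in $H^1$, the latter by (2.3). Also $\|Su-I_hSu\|_\infty\le ch^{1/2}$. With (4.1), this proves the first estimate.

Since $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$, the oscillation of $S_hu$ on each cell is then at most $ch^{1/2}$. Inverse estimates give the bound for $E_\infty$.

Finally, (4.1) implies $\|w_h\|_{H^1}\le ch^{-1/2}(\|f\|+|\pi|(\bar\Omega))$. By (2.3) and inverse estimates, the last left-hand side is at most $c(h^2\|f\|+h\|w_h\|_{H^1})$. □

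**Lemma 4.2** *Under Assumptions 1 and 2, $u_h\to\bar u$ in $L^2(\Omega)$ and $y_h\to\bar y$ in $C(\bar\Omega)$. Moreover $\eta_c=0$, and $\varepsilon,\hat\delta,\delta_p,\delta_q,N\delta,\eta_{vi}$ tend to zero.*

*Proof* By Lemma 4.1, $(\Pi_h\bar u,ch^{1/2})\in Z_h$. Therefore

$$\limsup\big(J(y_h,u_h)+\gamma t_h\big)\le J(\bar y,\bar u),$$

and $t_h\to0$. Along a weakly convergent subsequence of $(u_h)$, the states converge uniformly. The vertices become dense, so the weak limit is feasible. By lower semicontinuity it is optimal, and thus equals $\bar u$. The cost values converge, hence $\|u_h\|\to\|\bar u\|$, and the convergence is strong.

The remaining claims, except the one on $\eta_{vi}$, follow from (2.5) and Lemma 4.1. Let $P=I-\Pi_h$ and $v\in U_{ad}$. Inequality (2.6) gives

$$(g,u_h-v)\le-(g,Pv)=-\alpha(u_h,Pv)-(Pp_h,v).$$

Since $0\le P\le I$, polarization gives $-(u_h,Pv)\le\frac14\|u_h-v\|^2$. Taking the supremum over $v$, we get

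$$\eta_{vi}^2\le M_0|\Omega|^{1/2}\|Pp_h\|\le ch^{1/2}(1+\gamma)\to0.\qquad\square$$

**Theorem 4.3** *Let Assumptions 1 and 2 hold.*

*(i) If the relaxed Slater condition holds, then $\eta_1\to0$.*

*(ii) In every case $\eta_2\to\Lambda(\bar u)$. In particular, $\eta_2\to0$ for rigid problems.*

*(iii) If $G_a=G_b=\emptyset$ and a Slater point exists, then for small $h$ we have $t_h=0$ and*

$$\eta^2\le C\big(\delta+e(y_h)+\hat\delta^2+\delta_p^2+\eta_{vi}^2\big),$$

*with $C$ independent of $h$. The Slater point need not be known.*

*Proof* (i) Suppose that $\Sigma_a\cup\Sigma_b\ne\emptyset$. The set $SU_{ad}$ is equicontinuous, so Lemma 4.1 yields

$$\sup_{u\in U_{ad}}|\theta_h(S_hu)-\theta(Su)|\to0.$$

Let $u_0$ be as in Definition 2.1. Comparing $\hat u$ with $\Pi_hu_0$ in (2.7) gives $\liminf\tau_h\ge-\theta(Su_0)>0$. If both sets are empty, then $\tau_h=\infty$. In either case $\sigma,\xi,s\to0$.

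Next we show $\|\rho\|_1\to0$. On $G_a\cap\{\bar y>y_a\}$, the weight $\omega(y_h-y_a)$ tends to zero pointwise, and $(Ay_a-u_h)^+\le M$. So dominated convergence applies there. On $G_a\cap\{\bar y=y_a\}$ we have $Ay_a=\bar u$ a.e., because the derivatives of an $H^2_{loc}$ function up to order two vanish a.e. on its zero set. There $(Ay_a-u_h)^+\le|\bar u-u_h|$. The upper bound is treated in the same way. Thus $B_1\to0$, and Lemma 4.2 gives $\eta_1\to0$.

(ii) Let $(u_h^*,t_h^*)$ solve (2.8). The linear part of $\Phi_{u_h}$ is represented by $u_a+u_b-2u_h$. Replacing $u$ by $\Pi_hu$ in (3.6) and using (2.9), we find

$$X\le\Phi_{u_h}(u_h^*)-\gamma t_h^*+M_0|\Omega|^{1/2}\big\|(I-\Pi_h)(u_a+u_b-2u_h-q_h)\big\|.$$

The last term tends to zero by Lemmas 4.1 and 4.2. Comparison with $(\Pi_h\bar u,ch^{1/2})$ in (2.8) shows that $\gamma t_h^*$ is bounded. So $t_h^*\to0$, and every weak cluster point of $(u_h^*)$ lies in $K$. As $u_h\to\bar u$ strongly, it follows that $\limsup X\le\Lambda(\bar u)^2$. Conversely, Lemma 3.4 gives $\eta_2\ge\Lambda(u_h)\to\Lambda(\bar u)$.

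(iii) The minimum of the Lagrangian of (2.4) is $J(y_h,u_h)+\gamma t_h\ge0$. Evaluating the Lagrangian at $(\hat u,0)$ gives $\tau_hN\le J(\hat y_h,\hat u)$ once $\tau_h>0$. By the proof of (i), $N$ is bounded. Eventually $N<\gamma$, so $t_h=0$ by (2.5). The norms $\|g\|$ are bounded too, and $\rho\le\sigma M$. Now use $B_2$ in (3.2). □

**Corollary 4.4** *Under Assumptions 1 and 2, $\eta\to0$ in each of the following cases.*

*(a) Only the lower state bound matters, in the sense that $Su_b<y_b$ on $\bar\Omega$, and $y_a<0$ on $\Gamma$.*

*(b) The bounds $y_a,y_b$ are constant, and $G_i=\Omega$ is chosen whenever (2.1) permits it, with $G_i=\emptyset$ otherwise.*

*Proof* (a) By the comparison principle $u_b\in K$. If $Su_b>y_a$ on $\bar\Omega$, then $u_b$ is a Slater point. Otherwise $Su_b(x_0)=y_a(x_0)$ for some $x_0\in\Omega$. Every $u\in K$ then satisfies $S(u_b-u)(x_0)\le0$. Positivity of the Green function gives $u=u_b$, so the problem is rigid.

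(b) We have $y_a\le0\le y_b$. If $y_a\le u_b$ and $y_b\ge u_a$, the relaxed Slater condition holds trivially. If $y_a>u_b$, then $u_a<u_b<0$. Hence $G_b=\Omega$, and $y_a\le Su_b<0$ in $\Omega$. As in (a), either $u_b$ satisfies Definition 2.1 or the problem is rigid. The case $y_b<u_a$ is symmetric. □

## 5 Sharpness of the error bound

We now vary the state bounds and keep all other data fixed. For $v\in L^2(\Omega)$ and $r>0$ let

$$R_r(v)=\sup\|\bar u'-v\|,\qquad R(v)=\lim_{r\downarrow0}R_r(v).$$

The supremum runs over the optimal controls $\bar u'$ of all *feasible* problems with continuous bounds satisfying $\|y_i'-y_i\|_\infty\le r$, $i=a,b$.

A *stable error bound* for $v$ is a function of the pair of state bounds with two properties. It majorizes $\|\bar u'-v\|$ for all feasible pairs near $(y_a,y_b)$, and it is upper semicontinuous at $(y_a,y_b)$ in the maximum norm. Its value at $(y_a,y_b)$ is then at least $R(v)$.

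Any bound that is certified from finitely many uniform approximations of $y_a,y_b$ is stable. So is $\eta$ for $G_a=G_b=\emptyset$, with the discrete quantities held fixed. For nonempty $G_i$, the estimator also uses $Ay_i$ and need not be stable in this sense.

### 5.1 Adjoint states with prescribed signs

**Lemma 5.1** *Let $W_a,W_b\subset\Omega$ be open. Let $\zeta_a,\zeta_b\ge0$ be measures, not both zero, with compact supports in $W_a$ and $W_b$ respectively. Put $p=S^*(\zeta_b-\zeta_a)$. Let $E\subset\Omega$ be measurable, with $p\ge0$ a.e. on $E$ and $p\le0$ a.e. on $\Omega\setminus E$.*

*Then for each $\beta\in(0,|\Omega|)$ there are nonnegative $f_i\in C_c^\infty(W_i)$ such that $q=S(f_b-f_a)$ is nonzero a.e., and the symmetric difference of $\{q>0\}$ and $E$ has measure less than $\beta$.*

*Proof* By symmetry we may assume $\zeta_b\ne0$. Fix $x_0\in\operatorname{supp}\zeta_b$ and a ball $B\subset W_b$ centered at $x_0$ with $|B|<\beta/3$. Let $f_{i,j}\in C_c^\infty(W_i)$ be nonnegative mollifications of $\zeta_i$. Since $S$ is compact, $p_j=S(f_{b,j}-f_{a,j})\to p$ in $L^2(\Omega)$. After passing to a subsequence, the convergence holds a.e.

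*Step 1: choice of compact sets.* By Egorov's theorem, there are compact sets $Q_+\subset E\setminus B$ and $Q_-\subset\Omega\setminus(E\cup B)$ with the following properties. On $Q=Q_+\cup Q_-$ we have $p_j\to p$ uniformly, $\pm p\ge0$ everywhere on $Q_\pm$, and $|\Omega\setminus Q|<2\beta/3$.

Take a cubic grid with vertex $x_0$ whose cells have diameter below $\operatorname{dist}(Q_+,Q_-)$ and $\operatorname{dist}(Q,\Gamma)$. Shrink each closed cell slightly about its center, and intersect $Q_\pm$ with the union of the shrunken cells. We can do this so that still $|\Omega\setminus Q|<\beta$.

Now $Q$ is covered by pairwise disjoint closed cubes $D_1,\dots,D_m\subset\Omega$. None contains $x_0$, and each meets only one of $Q_+,Q_-$. Since $n\ge2$, the open set $\Omega'=\Omega\setminus\bigcup_kD_k$ is connected.

*Step 2: separation.* We claim that some $q=S(f_b-f_a)$ with nonnegative $f_i\in C_c^\infty(W_i)$ satisfies $\pm q>0$ on $Q_\pm$. Suppose not. Then the convex cone of such functions is disjoint, in $C(Q)$, from the open convex cone of functions with these strict signs. By separation, there is a measure $\pi\ne0$ on $Q$ with $\pm\pi\ge0$ on $Q_\pm$ such that $w=S^*\pi$ satisfies

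$$w\le0\ \text{ a.e. in }W_b,\qquad w\ge0\ \text{ a.e. in }W_a.$$

It follows that

$$0\le\int_\Omega|w|(f_{a,j}+f_{b,j})\,dx=-\langle\pi,p_j\rangle\to-\int_Qp\,d\pi\le0.\tag{5.1}$$

We have $Aw=\pi$ in distributions, so $w$ is analytic in $\Omega\setminus Q\supset B$. If $w(x_0)\ne0$, the integral of $|w|f_{b,j}$ stays bounded away from zero, because $x_0\in\operatorname{supp}\zeta_b$. This contradicts (5.1). Hence $w(x_0)=0$. Since $w\le0$ and $Aw=0$ in $B$, the strong maximum principle gives $w=0$ in $B$. By analyticity, $w=0$ in $\Omega'$.

Choose $\chi\in C_c^\infty(\Omega)$ equal to one near $D_k$ and zero near the other cubes. Since $Ae^{x_1}=0$,

$$\int_{D_k}e^{x_1}\,d\pi=\big(w,A(\chi e^{x_1})\big)=0.$$

The measure $\pi$ has one sign on $D_k$, so it vanishes there. Thus $\pi=0$, a contradiction. The claim is proved.

*Step 3: removal of the zero set.* Take $0\ne f_0\in C_c^\infty(W_b)$ with $f_0\ge0$. Then $Sf_0>0$ in $\Omega$, so the sets $\{q+tSf_0=0\}\cap\Omega$, $t>0$, are pairwise disjoint. All but countably many are null sets. Replace $f_b$ by $f_b+tf_0$ for such a $t$, small enough to preserve the strict signs on $Q$. □

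### 5.2 The best stable bound

**Theorem 5.2** *Let Assumption 1 hold with $y_a<0<y_b$ on $\Gamma$, and suppose that there is no Slater point. Then for every $u^*\in K$ there are continuous bounds $(y_{a,k},y_{b,k})$, converging uniformly to $(y_a,y_b)$, which define rigid problems whose optimal controls converge weakly to $u^*$. Moreover,*

$$R(v)=\Lambda(v)\qquad\forall v\in L^2(\Omega).$$

*Proof* In $C(\bar\Omega)^2$, the convex set $\{(y_a-Su,Su-y_b):u\in U_{ad}\}$ contains no pair of strictly negative functions. Separation gives measures $\zeta_a,\zeta_b\ge0$, not both zero, with

$$\langle\zeta_a,y_a-Su\rangle+\langle\zeta_b,Su-y_b\rangle\ge0\qquad\forall u\in U_{ad}.$$

Let $y^*=Su^*$. For $u=u^*$ both terms are nonpositive, so both vanish. Thus $\zeta_i$ is supported in $\{y^*=y_i\}$, which is a compact subset of $\Omega$. Furthermore, $p=S^*(\zeta_b-\zeta_a)$ satisfies $(p,u-u^*)\ge0$ on $U_{ad}$. Hence $u^*=u_a$ a.e. on $\{p>0\}$ and $u^*=u_b$ a.e. on $\{p<0\}$.

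Choose bang-bang controls $v_k$ that equal $u^*$ on $\{p\ne0\}$ and have the same integral as $u^*$ over each cell of a grid of width $1/k$. Then $v_k\rightharpoonup u^*$. For large $k$, apply Lemma 5.1 with

$$E=\{v_k=u_a\},\qquad W_i=\{x\in\Omega:\ |y^*-y_i|<1/k\},\qquad\beta=1/k.$$

This gives $q_k=S(f_b-f_a)$. Let $u_k=u_a$ on $\{q_k>0\}$ and $u_k=u_b$ elsewhere. Then $u_k=v_k$ outside a set of measure less than $1/k$. So $u_k\rightharpoonup u^*$, and $y_k=Su_k\to y^*$ uniformly. Define

$$y_{a,k}=y_k-(y^*-y_a-1/k)^+,\qquad y_{b,k}=y_k+(y_b-y^*-1/k)^+.$$

These bounds converge uniformly to $y_a,y_b$. The control $u_k$ is feasible for them, and $y_{i,k}=y_k$ on $W_i$. Any control $u$ that is feasible for these bounds satisfies

$$\int_\Omega|q_k|\,|u-u_k|\,dx=(q_k,u-u_k)=(f_b,Su-y_{b,k})+(f_a,y_{a,k}-Su)\le0.$$

Since $q_k\ne0$ a.e., we get $u=u_k$. So the perturbed problem is rigid.

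As $u_k$ is bang-bang and $\Phi_v$ is affine,

$$\|u_k-v\|^2=\Phi_v(u_k)\to\Phi_v(u^*).$$

Maximizing over $u^*\in K$ gives $R(v)\ge\Lambda(v)$. Conversely, as the perturbations tend to zero, every weak cluster point of the perturbed optimal controls lies in $K$. With $\|\bar u'-v\|^2\le\Phi_v(\bar u')$, this gives $R(v)\le\Lambda(v)$. □

**Theorem 5.3** *Let Assumptions 1 and 2 hold, let $y_a<0<y_b$ on $\Gamma$, and take $G_a=G_b=\emptyset$. Then*

$$\lim_{h\to0}\eta=R(\bar u)=\begin{cases}0&\text{if a Slater point exists},\\ \Lambda(\bar u)&\text{otherwise.}\end{cases}$$

*For any approximations converging to $\bar u$, every sequence of stable error bounds has limit inferior at least $R(\bar u)$. Approximations with stable error bounds tending to zero exist if and only if the problem has a Slater point or is rigid.*

*Proof* The function $R$ is 1-Lipschitz. This proves the second assertion and, since $\eta$ is stable, also $\liminf\eta\ge R(\bar u)$.

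If a Slater point exists, then $\eta\to0$ by Theorem 4.3(i), so $R(\bar u)=0$. Otherwise, Theorems 4.3(ii) and 5.2 give $\limsup\eta\le\Lambda(\bar u)=R(\bar u)$.

Finally, stable bounds that tend to zero force the approximations to converge to $\bar u$, and hence force $R(\bar u)=0$. Recall that $\Lambda(\bar u)=0$ characterizes rigid problems. □

**Example 5.4** The limit can be positive even when $y_a<y_b$ everywhere. Let $B$ be a ball with center $x_0$ and $\bar B\subset\Omega$. Put $u^*=u_a$ in $B$ and $u^*=(u_a+u_b)/2$ elsewhere, and let

$$y_a=Su^*-\operatorname{dist}(\cdot,\partial B),\qquad y_b=Su^*+|\cdot-x_0|.$$

By the comparison principle in $B$, every feasible state touches $y_b$ at $x_0$. So there is no Slater point. The control $u^*$ is feasible and not bang-bang, so the problem is not rigid.

The last result includes problems with a Slater point, and bounds that vanish on $\Gamma$. Define the margin

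$$\tau_*=\max_{u\in U_{ad}}\min_{\bar\Omega}\min(Su-y_a,\ y_b-Su).$$

**Corollary 5.5** *Under Assumption 1, for all $r>\tau_*$ and $v\in L^2(\Omega)$,*

$$R_r(v)\ge\tfrac12\|\min(\bar u-u_a,\ u_b-\bar u)\|.$$

*Proof* It suffices to find a rigid problem within distance $r$. Its solution is bang-bang, and the triangle inequality then gives the claim.

The pair $(y_a+\tau_*,y_b-\tau_*)$ is feasible with margin zero. If neither function has a zero on $\Gamma$, apply Theorem 5.2. Otherwise suppose, by symmetry, that $y_a+\tau_*$ has a zero on $\Gamma$. Let $0<\beta<r-\tau_*$. Near that zero, choose $x_1\in\Omega$ with

$$|y_a(x_1)+\tau_*-Su(x_1)|<\beta\qquad\forall u\in U_{ad}.$$

Take $\varphi\in C_c(\Omega)$ with $0\le\varphi\le1=\varphi(x_1)$, and consider the pairs

$$(y_a+\tau_*-\beta+t\varphi,\ \ y_b-\tau_*+\beta),\qquad0\le t\le2\beta.$$

The margin depends continuously on $t$. It is positive for $t=0$ and negative for $t=2\beta$, so it vanishes for some $t$. That pair satisfies the hypotheses of Theorem 5.2 and lies within $\tau_*+\beta<r$ of $(y_a,y_b)$. □

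Thus, unless $\bar u$ is bang-bang, certifying a small error from uniform approximations of the bounds requires an accuracy of $\tau_*$ or better. For the constraint $y\ge0$ we have $\tau_*=0$, so additional information such as (2.1) is indispensable.

## 6 Conclusion

The Slater point and the solvability hypothesis for the discrete problem can both be removed from the error estimate of [14], at the cost of at most two auxiliary linear programs. The new bound is reliable for every feasible problem on all shape-regular meshes. On quasi-uniform meshes it converges for all feasible problems with constant bounds. For continuous bounds without zeros on the boundary, it converges whenever any stable bound can. We have not proved efficiency, or convergence under adaptive refinement, and we report no numerical tests.
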